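# On the Universality of One-Layer Transformers without a Quantization Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a single Transformer block is a universal approximator in $L^p$. The block applies softmax self-attention to linearly embedded tokens, followed by a token-wise ReLU network. Kajitsuka and Sato (2024) proved universality when a feed-forward quantization layer is placed in front of this block, and asked whether that layer can be removed. For $n\ge2$ tokens in $\mathbb R^d$, the answer depends on the number of heads. With $H$ heads of size $s$, the block is universal if and only if its width is at least $nd$ and $H\min(s,d)\ge(n-1)d$. Average pooling does not lower this threshold. If the number of heads may grow with the accuracy, the least width drops to $\max(d,2)$ for every $n$, even when the query and key matrices are random and frozen. The main step shows that sums of softmax heads can quantize their own input.

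## 1 Introduction

A Transformer block (Vaswani et al., 2017) applies attention first and a feed-forward network second. Given tokens $x_1,\dots,x_n\in\mathbb R^d$, it computes

$$
z_i=x_i+\sum_{h=1}^H \mathrm{head}_h(x_i;\,x_1,\dots,x_n),\qquad \text{output}_i=g(z_i).
$$

The network $g$ sees only $z_i$, so the attention layer must compress $nd$ real inputs into one token. Existing universality theorems enlarge the block to avoid this bottleneck:

- **More layers.** Yun et al. (2020) and Furuya et al. (2024) fix the width and let the depth grow with the accuracy.
- **A quantization layer.** Kajitsuka and Sato (2024) use a single head. An extra feed-forward network first rounds the tokens to a grid, so attention only has to separate finitely many inputs.

In their concluding section, Kajitsuka and Sato leave the following question open:

> *Is a one-layer Transformer without a quantization layer a universal approximator?*

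We answer it for every sequence length, token dimension, width, head size and number of heads.

- *Bounded number of heads:* Universality holds exactly when the width is at least $nd$ and the heads carry at least $(n-1)d$ coordinates. The same threshold applies to models that average the outputs over all tokens.
- *Unbounded number of heads:* Width $\max(d,2)$ is necessary and sufficient. Heads of size one are enough, and no positional encoding or attention bias is needed.
- *Frozen attention scores:* The last result holds almost surely when the query and key matrices keep their random initial values, at any positive scale.

The model of Kajitsuka and Sato has width $d$. For it, the answer is negative for every fixed number of heads. With arbitrarily many heads, it is positive exactly when $d\ge2$.

## 2 Related work

**Universality of Transformers:** Yun et al. (2020) introduced the scheme of quantizing the tokens, giving each context an identifier, and looking up the output. Kajitsuka and Sato (2024) reduced the middle step to one rank-one head. We keep the final lookup, but create the identifiers from continuous inputs. Other one-layer results use larger representations. Hu et al. (2025) surround attention with linear maps whose dimensions grow with the accuracy. The depth-one construction in *Approximation Theory for Transformers* (2026) has width of order $nd$. Furuya et al. (2024) observed that attention, as a function of its query, is a Laplace-type transform that determines the context. We use the series expansion of this transform.

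**Width lower bounds:** Wagstaff et al. (2022) and Syed et al. (2026) bound the latent dimension of set models in the uniform norm, by finding two inputs with the same representation. A single collision has no effect on the $L^p$ error. Our lower bound instead counts derivatives, as in the classical theory of superpositions with fixed smooth inner functions (Vitushkin and Henkin, 1967). We use o-minimality (Wilkie, 1996) to make the argument uniform over all attention weights.

## 3 Problem setting

### 3.1 Notation

Fix $n\ge2$, $d\ge1$, an output dimension $d'\ge1$, and $1\le p<\infty$. Let $N=nd$. Inputs are $X=(x_1,\dots,x_n)\in\Omega=[-1,1]^{d\times n}$, with mean token $\bar x$. We write $v^{(k)}$ for the $k$-th coordinate of a vector and $e_k$ for the $k$-th basis vector. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Lebesgue measure of a set.

Let $\Omega_0\subset\Omega$ consist of the inputs whose $N$ entries are algebraically independent over $\mathbb Q$. Its complement is a countable union of zero sets of nonzero polynomials, so $\Omega_0$ has full measure. We write $X\sim X'$ if $X'$ arises from $X$ by permuting tokens $2,\dots,n$.

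### 3.2 Model formulation

An attention layer of width $m$, with $H$ heads of size $s$, is the map

$$
z_i(X)=Ex_i+\sum_{h=1}^H O_hV_hE\sum_{j=1}^n\pi^h_{ij}x_j,\qquad
\pi^h_{ij}=\frac{\exp\langle Q_hEx_i,K_hEx_j\rangle}{\sum_{l}\exp\langle Q_hEx_i,K_hEx_l\rangle}.\tag{1}
$$

Here $E\in\mathbb R^{m\times d}$, $Q_h,K_h,V_h\in\mathbb R^{s\times m}$ and $O_h\in\mathbb R^{m\times s}$. Let $\mathcal A(H,s,m)$ be the class of these layers, and let $\mathcal A(\infty,s,m)=\bigcup_H\mathcal A(H,s,m)$.

Let $g:\mathbb R^m\to\mathbb R^{d'}$ be a ReLU network with one hidden layer of arbitrary size. We consider two models.

- The *sequence model* outputs $(g(z_1),\dots,g(z_n))$. It is *universal* if it approximates, in $L^p(\Omega)$, every continuous permutation-equivariant map $f=(f_1,\dots,f_n)$.
- The *pooled model* outputs $\frac1n\sum_i g(z_i)$. It is *universal* if it approximates, in $L^p(\Omega)$, every continuous permutation-invariant map.

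**Remarks:** If the sequence model is universal, so is the pooled model: approximate $(f,\dots,f)$ and average. Our lower bounds allow every $E$, while our constructions use $Ex=(x,0)$. Taking $m=d=d'$ and $E=I$ gives the block of Kajitsuka and Sato. Their feed-forward layer has a skip connection, which is immaterial because the identity is a ReLU network.

## 4 Main results

Section 4.1 gives one criterion for universality and one for its failure. Sections 4.2 and 4.3 apply them to a bounded and an unbounded number of heads. Full proofs are in Appendix B.

### 4.1 General framework

Fix a class of attention layers and a compact set $\mathcal K\subset\Omega$. A map $F:\mathcal K\to\mathbb R^J$ is *readable* if it is a uniform limit on $\mathcal K$ of maps $Pz_1$, with $P$ linear and $z$ in the class.

**Proposition 1.** *Suppose the following holds for every compact $\mathcal K\subset\Omega_0$ and every compact $\mathcal D\subset\mathcal K^2$ that contains no pair $X\sim X'$: some readable $F$ satisfies $F(X)\ne F(X')$ for all $(X,X')\in\mathcal D$. Then the sequence model is universal.*

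The second criterion concerns *definable* families, as reviewed in Appendix A. These include every family given by a fixed formula in arithmetic operations and $\exp$, with finitely many real parameters. In particular, they include (1) when $H$ is fixed.

**Proposition 2.** *Let $\zeta_1^\theta,\dots,\zeta_n^\theta:\mathbb R^N\to\mathbb R^{N-1}$ be a definable family of smooth maps. There are a smooth function $f$, invariant under all permutations of the coordinates, and a constant $\varepsilon_0>0$ such that*

$$
\Big\|f-\sum_{i=1}^n g_i\circ\zeta_i^\theta\Big\|_{L^1([0,1]^N)}\ge\varepsilon_0
$$

*for all $\theta$ and all continuous real functions $g_1,\dots,g_n$.*

**Remark:** Neither the parameters $\theta$ nor the functions $g_i$ are assumed bounded.

**Proof sketch:** Counting derivatives gives a nonzero linear differential operator that annihilates every such sum. Its normalized coefficients are definable. They are therefore uniformly smooth on some cube of fixed size, and they oscillate a bounded number of times. Such an operator cannot annihilate a suitable trigonometric polynomial of high frequency. Integration by parts turns this into an $L^1$ bound.

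### 4.2 A bounded number of heads

**Theorem 1.** *For the class $\mathcal A(H,s,m)$ with $H<\infty$, the following are equivalent:*

- *(a) the sequence model is universal;*
- *(b) the pooled model is universal;*
- *(c) $m\ge nd$ and $H\min(s,d)\ge(n-1)d$.*

**Proof sketch:** If (c) fails, all $z_i$ lie in a subspace of dimension less than $N$, and Proposition 2 applies. If (c) holds, we use heads with distinct small logit scales. Their divided differences give $(n-1)d$ moments, which together with $x_1$ determine a generic input.

### 4.3 An unbounded number of heads

**Theorem 2.** *For the class $\mathcal A(\infty,s,m)$ with any $s\ge1$, the sequence model is universal if and only if $m\ge\max(d,2)$. For $d\ge2$, the same equivalence holds for the pooled model.*

**Proof sketch:** Project the tokens on a line, and let $\nu$ be the counting measure of their gaps to the largest projection. At low temperature, the log-partition function of a head is, up to a linear term, the Laplace transform of

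$$
\kappa=\nu-\tfrac12\,\nu*\nu+\tfrac13\,\nu*\nu*\nu-\cdots .
$$

Combining many queries lets us integrate test functions against $\kappa$. Step functions then give features that take finitely many values, up to one common scalar factor. These features determine the context up to translation, and two coordinates can store them. For $d=m=1$, the scalar factor creates an obstruction, which we exhibit with a quadratic target.

**Corollary 1 (Frozen queries and keys).** *Let $m\ge\max(d,2)$. Draw $(Q_h,K_h)_{h\ge1}$ independently from a fixed law whose support has nonempty interior. Almost surely, the sequence model remains universal when these matrices are frozen.*

**Corollary 2 (Positional encoding).** *Let $m\ge\max(d,2)$, and add $3je_1$ to token $j$. With an unbounded number of heads, the sequence model approximates every continuous map $\Omega\to\mathbb R^{d'\times n}$ in $L^p$.*

### 4.4 Discussion on universality results

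**Comparison of architectures:** The table shows that the quantization layer can be replaced either by width or by heads.

| Result | Attention layers | Quantization layer | Width | Heads |
|---|---|---|---|---|
| Yun et al. (2020) | unbounded | yes | $d$ | $2$ |
| Kajitsuka and Sato (2024) | $1$ | yes | $d$ | $1$ |
| Theorem 1, $s=d$ | $1$ | no | $nd$, optimal | $n-1$, optimal |
| Theorem 2 | $1$ | no | $\max(d,2)$, optimal | unbounded |

For bounded $H$, width $nd$ remains necessary if biases or positional encodings are added, since Proposition 2 still applies.

**Comparison of logit scales:** If all logits vanish, $z_i$ depends only on $x_i$ and $\bar x$. Proposition 2 then rules out universality for $n\ge3$. By Corollary 1, any positive bound on the logits restores it.

**Choice of norm:** Uniform approximation by the sequence model is impossible for $n\ge3$, at any size. Indeed, if $x_1=0$, then $z_1$ depends only on $\bar x$, and so cannot determine $\sum_j|x_j|^2$.

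**Technical difficulty:** The usual way to pack many features into one coordinate is to give them very different magnitudes. This requires discrete features, since continuous variation in a large feature hides the smaller ones. Even a hard attention head returns a continuously varying token. In our construction, discreteness comes from cancellation between heads.

## 5 Conclusion

One Transformer block can be universal without a quantization layer. With a bounded number of heads, it must be wide enough to hold the entire input. With enough heads, width $\max(d,2)$ suffices at every sequence length. A natural next problem is to find how many heads a given accuracy requires.

## Appendix A: Theoretical background

A set is *definable* if it is described by a first-order formula over $\mathbb R$ using $+,\times,<,\exp$ and real constants. A map is definable if its graph is. A family $h^\theta$ is definable if $(\theta,X)\mapsto h^\theta(X)$ is. Derivatives of definable families are definable, as are conditions such as "$h^\theta$ is $C^r$ near $X$".

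This structure is o-minimal (Wilkie, 1996). We use three standard consequences (van den Dries, 1998, Chapters 3, 6 and 7).

- **(F1)** A definable family of nonempty sets has a definable selection.
- **(F2)** For a definable family of real functions on $\mathbb R^N$, there is an integer $q$ with the following property. For every member, every axis-parallel line splits into at most $q$ intervals and points, on each of which the member is continuous and monotone. Applied to indicators, this bounds the number of intervals in which such a line meets a member of a definable family of sets.
- **(F3)** For each $r$, a definable function on $\mathbb R^N$ is $C^r$ outside a closed null set.

We also use that ReLU networks with one hidden layer approximate continuous functions uniformly on compact sets (Leshno et al., 1993).

## Appendix B: Proofs

### B.1 Proof of Proposition 1

Fix a continuous equivariant $f$ and $\varepsilon>0$. Choose a compact $\mathcal K\subset\Omega_0$ with $|\Omega\setminus\mathcal K|\le\varepsilon$. The set

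$$
\mathcal D=\{(X,X')\in\mathcal K^2:|f_1(X)-f_1(X')|\ge\varepsilon\}
$$

is compact, and by equivariance it contains no pair $X\sim X'$.

Take $F$ from the hypothesis. Then $|F(X)-F(X')|$ is bounded away from zero on $\mathcal D$, so a close enough approximation $Pz_1$ also separates these pairs. By compactness, there is $\rho>0$ with $|z_1(X)-z_1(X')|>\rho$ on $\mathcal D$.

Choose finitely many $X_k\in\mathcal K$ such that the balls of radius $\rho/2$ around $z_1(X_k)$ cover $z_1(\mathcal K)$. Put

$$
\phi_k(\zeta)=(\rho-|\zeta-z_1(X_k)|)_+,\qquad
g_0=\frac{\sum_k\phi_k\,f_1(X_k)}{\max(\rho/2,\ \sum_k\phi_k)}.
$$

The map $g_0$ is continuous and bounded by $\|f_1\|_\infty$. For $X\in\mathcal K$, the value $g_0(z_1(X))$ is a convex combination of values within $\varepsilon$ of $f_1(X)$.

Let $g$ be a ReLU network within $\varepsilon$ of $g_0$ on the compact set $z_1(\Omega)$. Then

$$
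\|g\circ z_1-f_1\|_p^p\le(2\varepsilon)^p|\Omega|+(2\|f_1\|_\infty+\varepsilon)^p\varepsilon .
$$

By equivariance, every token has the same error. ∎

### B.2 Proof of Proposition 2

**Lemma 1.** *Let $c^\theta$ be a definable family of vector-valued maps on $\mathbb R^N$ with $|c^\theta|\le1$, and let $r\ge1$. There are $\ell,C>0$ with the following property. For every $\theta$, there is a cube of side $\ell$ in $(0,1)^N$ on which $c^\theta$ is $C^r$ and all its derivatives of order at most $r$ are bounded by $C$.*

*Proof.* Let $G_0\subset(0,1)^N$ be the set of points near which $c^\theta$ is $C^r$. It is open, and it has measure one by (F3). We construct definable families of open sets $G_k\subset G_0$, with $|G_k|\ge1-k/(2r)$, on which the derivatives of order at most $k$ are bounded uniformly in $\theta$.

Suppose $G_k$ is given, with $k<r$, and let $h$ be a component of a derivative of order $k$. The family $h\mathbf 1_{G_k}$ is definable and uniformly bounded. By (F2) and Fubini's theorem, $\int_{G_k}|\nabla h|$ is bounded uniformly in $\theta$. Let $G_{k+1}$ be the subset of $G_k$ where all derivatives of order $k+1$ are smaller in absolute value than a large constant. By Markov's inequality, one constant works for all $\theta$ and removes measure at most $1/(2r)$. Thus $|G_r|\ge1/2$.

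Now set $S_0=G_r$ and $S_k=\{X:X+[0,\ell]e_k\subset S_{k-1}\}$ for $1\le k\le N$. These sets are definable in $(\theta,\ell)$. Hence each meets every axis-parallel line in at most $q$ intervals, with $q$ independent of $\theta$ and $\ell$. It follows that $|S_k|\ge|S_{k-1}|-q\ell$. For $\ell=1/(4Nq)$, there is a point $X\in S_N$, and $X+[0,\ell]^N\subset G_r$. ∎

We now prove the proposition. By uniform approximation on compact sets, we may assume that the $g_i$ are smooth. Write $T=\sum_i g_i\circ\zeta_i^\theta$ and $r=nN$.

**Step 1: an annihilating operator.** By the chain rule, the vector $(\partial^\alpha T(X))_{|\alpha|\le r}$ is a linear function of the derivatives of order at most $r$ of the $g_i$ at $\zeta_i^\theta(X)$. The matrix of this linear map is definable in $(\theta,X)$ and does not depend on the $g_i$. It has more rows than columns, because

$$
\binom{r+N}{N}=(n+1)\binom{r+N-1}{N-1}>n\binom{r+N-1}{N-1}.
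$$

By (F1), it has a definable unit left null vector $c^\theta(X)=(c_\alpha)_{|\alpha|\le r}$. The operator $\mathcal P=\sum_\alpha c_\alpha\partial^\alpha$ satisfies $\mathcal PT=0$.

Let $B$ be the cube given by Lemma 1, and let $B'$ be the concentric cube of side $\ell/2$.

**Step 2: the target.** For $\Lambda\ge1$, define

$$
f(X)=\sum_{k\in\{-r,\dots,r\}^N}e^{\mathrm i\Lambda\langle k,X\rangle}.
$$

This function is real and invariant under all permutations of the coordinates. We have

$$
\mathcal Pf=\sum_kb_k\,e^{\mathrm i\Lambda\langle k,X\rangle},\qquad b_k(X)=\sum_\alpha c_\alpha(X)(\mathrm i\Lambda k)^\alpha .
$$

A nonzero polynomial of degree at most $r$ cannot vanish on $\{-r,\dots,r\}^N$. So the linear map $c\mapsto b$ is injective, and $|b|\ge\gamma$ for some $\gamma>0$ independent of $\theta$ and $X$.

The real and imaginary parts of $b_k\overline{b_{k'}}/|b|^2$ are bounded by one and definable in $(\theta,\Lambda,X)$. For $k\ne k'$, integrate along a coordinate in which $k$ and $k'$ differ. By (F2) and the second mean value theorem,

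$$
\Big|\int_{B'}\frac{b_k\overline{b_{k'}}}{|b|^2}\,e^{\mathrm i\Lambda\langle k-k',X\rangle}\,dX\Big|\le\frac{C_1}{\Lambda},
$$

where $C_1$ is independent of $\theta$ and $\Lambda$. The terms with $k=k'$ sum to $|B'|=(\ell/2)^N$. We can therefore fix $\Lambda$ so that $\int_{B'}(\mathcal Pf)^2/|b|^2\ge|B'|/2$ for every $\theta$. This gives

$$
\int_{B'}(\mathcal Pf)^2\ge\tfrac12\gamma^2(\ell/2)^N.\tag{2}
$$

**Step 3: integration by parts.** Let $\phi\ge0$ be a translate of a fixed smooth function, supported in the interior of $B$ and equal to one on $B'$. Since $\mathcal PT=0$,

$$
\int\phi\,(\mathcal Pf)^2=\int\phi\,\mathcal Pf\cdot\mathcal P(f-T)
=\int(f-T)\sum_\alpha(-1)^{|\alpha|}\partial^\alpha\big(c_\alpha\,\phi\,\mathcal Pf\big).
$$

By Lemma 1, the last sum is bounded by a constant $C_2$ independent of $\theta$. With (2), we obtain $\|f-T\|_{L^1(B)}\ge\gamma^2(\ell/2)^N/(2C_2)$. ∎

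### B.3 Proof of Theorem 1

We noted in Section 3.2 that (a) implies (b).

**(b) implies (c).** Every $z_i(X)$ lies in the subspace $\operatorname{im}E+\sum_h\operatorname{im}(O_hV_hE)$. Its dimension is at most $\min\{m,\ d+H\min(s,d)\}$, which is less than $N$ if (c) fails.

In that case, choose $P\in\mathbb R^{(N-1)\times m}$ injective on this subspace. Then $g(z_i)$ is a continuous function of $Pz_i$. The maps $Pz_i$ form a definable family of smooth maps, with $P$ and all attention weights as parameters. Apply Proposition 2 to the first output coordinate. It gives an invariant target that cannot be approximated in $L^1$, and hence not in $L^p$.

**(c) implies (a).** Put $y_j=x_j^{(1)}$ and

$$
Z(\tau)=\sum_je^{\tau y_j},\qquad A(\tau)=\frac1{Z(\tau)}\sum_je^{\tau y_j}x_j\in\mathbb R^d .
$$

Write the list $1,\dots,d$ a total of $n-1$ times. Cut it into at most $H$ consecutive blocks of length at most $\min(s,d)$. Each index occurs in $n-1$ different blocks.

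Give head $h$ the logits $\eta h\,x_i^{(1)}x_j^{(1)}$, where $\eta>0$. Let it copy the coordinates listed in block $h$ to unused coordinates of $\mathbb R^m$. This fits because $m\ge nd$. Then $z_1$ contains $x_1$ and, for each $k$, the values $A^{(k)}(\eta hy_1)$ for $n-1$ distinct integers $h$.

As $\eta\to0$, the divided differences of $t\mapsto A^{(k)}(ty_1)$ at the nodes $\eta h$ converge uniformly on $\Omega$ to its Taylor coefficients at zero. Thus the map

$$
F(X)=\big(x_1,\ (y_1^{\,r}\,\partial_\tau^rA(0))_{0\le r\le n-2}\big)
$$

is readable.

On $\Omega_0$ we have $y_1\ne0$, so $F$ determines the Taylor expansion of $A$ through order $n-2$. Since $A^{(1)}=Z'/Z$ and $Z(0)=n$, it determines the expansion of $Z$ through order $n-1$. Subtracting the known contribution of $x_1$ from $Z$ and $ZA$, we recover

$$
\sum_{j\ge2}y_j^{\,r}\quad(1\le r\le n-1),\qquad\sum_{j\ge2}y_j^{\,r}x_j\quad(0\le r\le n-2).
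$$

The first sums determine $\{y_2,\dots,y_n\}$ by Newton's identities, as in Zaheer et al. (2017). These numbers are distinct on $\Omega_0$, so the second sums form an invertible Vandermonde system for the corresponding $x_j$. Hence $F(X)=F(X')$ implies $X\sim X'$, and Proposition 1 applies. ∎

### B.4 Proof of Theorem 2: sufficiency

Fix $\mathcal K$ and $\mathcal D$ as in Proposition 1. For $a,u\in\mathbb R^d$, a head of size one can add any multiple of

$$
B_{a,u}(X)=\frac{\sum_j\langle u,x_j\rangle\,e^{\langle a,x_1\rangle\langle u,x_j\rangle}}{\sum_je^{\langle a,x_1\rangle\langle u,x_j\rangle}}
$$

to any coordinate of $z_1$. Let $\mathcal V\subset C(\mathcal K)$ be the closed linear span of these functions.

**A series for one head.** Let $u$ be one of the directions $(1,\iota,\dots,\iota^{d-1})$, where $\iota=1,\dots,n(d-1)+1$. For $X\in\mathcal K$, define

$$
\sigma=x_1^{(1)},\qquad\omega=x_1/\sigma,\qquad y_j=\sigma\langle u,x_j\rangle,\qquad y^*=\max_jy_j .
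$$

Since $\mathcal K\subset\Omega_0$, we have $\sigma\ne0$, and the $y_j$ are distinct. Let $\Delta_1<\dots<\Delta_{n-1}$ be the positive gaps $y^*-y_j$. They depend continuously on $X$. By compactness, $|\sigma|$ is bounded below, $|\omega|\le W$, and all gaps lie in $[\delta,D]$, for constants $W,\delta,D>0$.

Let $\nu$ be the sum of unit masses at the gaps, and define the convolution logarithm

$$
\kappa=\sum_{r\ge1}\frac{(-1)^{r-1}}{r}\,\nu^{*r}.
$$

The measure $\nu^{*r}$ has mass $(n-1)^r$ and is supported in $[r\delta,rD]$. Thus $\kappa$ has finitely many atoms in each bounded set. Fix $R$ with $ne^{-R\delta}\le1/2$. Then

$$
\int te^{-Rt}\,d|\kappa|(t)\le\sum_{r\ge1}D\,2^{-r}=D.\tag{3}
$$

For $\tau\ge R$, the power series of the logarithm gives

$$
\log\sum_je^{-\tau(y^*-y_j)}=\int e^{-\tau t}\,d\kappa(t).\tag{4}
$$

The logits of $B_{a,u}$ are $\langle a,\omega\rangle y_j$. Differentiating (4) therefore gives

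$$
\frac{y^*}{\sigma}-B_{a,u}=\frac1\sigma\int t\,e^{-\langle a,t\omega\rangle}\,d\kappa(t)\qquad\text{whenever }\langle a,\omega\rangle\ge R.\tag{5}
$$

Since $\omega^{(1)}=1$, taking $a=\tau e_1$ with $\tau\to\infty$ shows that $y^*/\sigma\in\mathcal V$.

For a compact box $I\subset\{\xi\in\mathbb R^d:\xi^{(1)}>0\}$ with rational corners, define the *signed count*

$$
\Gamma_{u,I}(X)=\kappa\{t:t\omega\in I\}.
$$

**Lemma 2.** *The function $\Gamma_{u,I}$ takes finitely many values on $\mathcal K$, and $\Gamma_{u,I}/\sigma\in\mathcal V$.*

*Proof.* Only the terms with $r\delta\le\max_I\xi^{(1)}$ contribute. So $\Gamma_{u,I}$ is a fixed finite linear combination of indicators

$$
\mathbf 1_I\big((\Delta_{j_1}+\dots+\Delta_{j_r})\,\omega\big),
$$

and it takes finitely many values.

The $k$-th coordinate of each displayed point equals $x_1^{(k)}$ times a nonzero integer linear form in the entries of $X$. It is irrational because $X\in\Omega_0$. These points therefore avoid $\partial I$. By compactness of $\mathcal K$, they stay a positive distance from it. Hence there is a continuous function $\psi$, supported in $I$, such that

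$$
\Gamma_{u,I}=\int\psi(t\omega)\,d\kappa(t)\qquad\text{on }\mathcal K .
$$

Take the basis $b_1=e_1$ and $b_k=e_1+e_k/W$ for $2\le k\le d$. Every $t\omega$ with $t>0$ lies in the cone $\mathcal C=\{\xi:\langle b_k,\xi\rangle\ge0\text{ for all }k\}$. The coordinates $e^{-\langle b_k,\xi\rangle}$ identify $\mathcal C$ with $(0,1]^d$. In these coordinates, the compactly supported function $\psi(\xi)e^{R\xi^{(1)}}/\xi^{(1)}$ extends continuously by zero to $[0,1]^d$.

For any $\eta>0$, the Weierstrass theorem now gives a finite sum with

$$
\Big|\frac{\psi(\xi)}{\xi^{(1)}}-\sum_hc_he^{-\langle a_h,\xi\rangle}\Big|\le\eta\,e^{-R\xi^{(1)}}\qquad(\xi\in\mathcal C,\ \xi^{(1)}>0).
$$

Here each $a_h$ is $Re_1$ plus a nonnegative combination of the $b_k$, so $\langle a_h,\omega\rangle\ge R$. Substitute $\xi=t\omega$, multiply by $t$, and integrate against $\kappa$. By (3) and (5),

$$
\Big|\frac{\Gamma_{u,I}}\sigma-\sum_hc_h\Big(\frac{y^*}\sigma-B_{a_h,u}\Big)\Big|\le\frac{\eta D}{|\sigma|}.
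$$

Letting $\eta\to0$ proves the lemma. ∎

Let $\chi(X)=x_1^{(1)}-\bar x^{(1)}$.

**Lemma 3.** *If $X,X'\in\mathcal K$ have the same values of $\chi$ and of all $\Gamma_{u,I}/\sigma$, then $X\sim X'$. Moreover, at every $X\in\mathcal K$, some $\Gamma_{u,I}$ is nonzero.*

*Proof.* Fix $u$, and consider the image of $\kappa/\sigma$ under $t\mapsto t\omega$. This measure has finitely many atoms in each bounded set, so its values on rational boxes determine it.

Its atom with least first coordinate is at $\Delta_1\omega$ and has mass $1/\sigma$. Indeed, the gaps are distinct, and all terms with $r\ge2$ are supported in $[2\Delta_1,\infty)$. This proves the last assertion. It also shows that the features determine $\sigma$, $\omega$, $x_1=\sigma\omega$ and $\kappa$.

By (4) and the linear independence of exponentials, $\kappa$ determines the gaps. Together with $\sigma$, the gaps determine the multiset $\{\langle u,x_j-\bar x\rangle\}_j$.

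We recover the centered tokens by the classical projection argument (cf. Heppes, 1956). Suppose a centered token $v$ of $X$ is not a centered token of $X'$. For each direction $u$, some centered token $v'$ of $X'$ satisfies $\langle u,v-v'\rangle=0$. Each of the $n$ nonzero vectors $v-v'$ is orthogonal to at most $d-1$ of our directions. This contradicts our choice of $n(d-1)+1$ directions.

Thus the sets of centered tokens agree. Their first coordinates are distinct, so $\chi$ identifies $x_1-\bar x$ among them. Since $x_1$ is known, so is $\bar x$. ∎

**Packing the features into two coordinates.** Enumerate the signed counts as $\Gamma_1,\Gamma_2,\dots$. They are continuous on $\mathcal K$ by Lemma 2. By Lemma 3 and compactness, there is $J$ such that $\boldsymbol\Gamma=(\Gamma_1,\dots,\Gamma_J)$ never vanishes on $\mathcal K$, and $(\chi,\boldsymbol\Gamma/\sigma)$ separates every pair in $\mathcal D$.

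The vector $\boldsymbol\Gamma$ takes finitely many values. Choose a linear form $\beta$ that vanishes on none of them. Then choose a linear form $\alpha$ that is injective on the finitely many values of $\boldsymbol\Gamma/\beta(\boldsymbol\Gamma)$. For a large constant $M$, set

$$
F=\Big(\chi+\frac{M\alpha(\boldsymbol\Gamma)}{\sigma},\ \frac{\beta(\boldsymbol\Gamma)}{\sigma}\Big).
$$

Then

$$
\frac{F^{(1)}}{F^{(2)}}=M\,\alpha\Big(\frac{\boldsymbol\Gamma}{\beta(\boldsymbol\Gamma)}\Big)+\frac{\sigma\chi}{\beta(\boldsymbol\Gamma)}.
$$

The last term is bounded independently of $M$. For large $M$, the ratio therefore determines $\boldsymbol\Gamma/\beta(\boldsymbol\Gamma)$. Multiplying by $F^{(2)}$ gives $\boldsymbol\Gamma/\sigma$, and then $F^{(1)}$ gives $\chi$. So $F$ separates every pair in $\mathcal D$.

Finally, $\bar x^{(1)}=B_{0,e_1}$. By Lemma 2, both $F^{(1)}-x_1^{(1)}$ and $F^{(2)}$ belong to $\mathcal V$. For any $M'>0$, the first two coordinates of $z_1$ can thus approximate

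$$
\big(F^{(1)},\ (Ex_1)^{(2)}+M'F^{(2)}\big)
$$

uniformly on $\mathcal K$. Dividing the second coordinate by $M'$ and letting $M'\to\infty$ shows that $F$ is readable. Proposition 1 completes the proof. ∎

### B.5 Proof of Theorem 2: necessity

**The case $m<d$.** For any number of heads, the output is a continuous function of $(Ex_1,\dots,Ex_n)$. This is a definable family of linear maps into a space of dimension $nm<N$. By Proposition 2, neither model is universal.

**The case $d=m=1$.** We show that the sequence model cannot approximate the equivariant target

$$
f_i(X)=x_i\sum_j(x_j-x_i).
$$

For $\theta=(a,b)\in\mathbb R^2$, let $\mu_\theta$ be the law of $a\lambda+b/\lambda$, where $\lambda$ is uniform on $[1/3,2/3]$.

**Lemma 4.** *There is $\eta>0$ such that, if $\theta\ne0$ and $|\theta-\theta'|\le\eta|\theta|$, then for all continuous $g$ and all $c,c'\in\mathbb R$,*

$$
|c-c'|\le2\int|g-c|\,d\mu_\theta+2\int|g-c'|\,d\mu_{\theta'} .
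$$

*Proof.* For $\theta\ne0$, the map $\lambda\mapsto a\lambda+b/\lambda$ has at most one critical point in $[1/3,2/3]$. The density of $\mu_\theta$ at $\zeta$ is the sum of $3/|a-b/\lambda^2|$ over the preimages $\lambda$ of $\zeta$. At a given $\theta$, this density depends continuously on $\theta$ for all but at most three values of $\zeta$, namely the critical and endpoint values. By Scheffé's lemma, $\theta\mapsto\mu_\theta$ is continuous in total variation away from zero.

Scaling $\theta$ and $\theta'$ by the same factor preserves their total variation distance. Compactness therefore gives $\eta$ such that $\min(\mu_\theta,\mu_{\theta'})$ has mass at least $1/2$. Integrate $|c-c'|\le|g-c|+|g-c'|$ against this measure. ∎

We may take $E=1$. A nonzero $E$ can be absorbed into the other weights, and $E=0$ gives a constant output. Use the coordinates $\lambda=x_1$ and $u_j=\lambda(x_j-\lambda)$, so that $u_1=0$. For some scalars $v_h$ and $\alpha_h$, equation (1) becomes

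$$
z_1=(1+M)\lambda+\frac{G(u)}\lambda,\qquad M=\sum_hv_h,\qquad
G(u)=\sum_hv_h\frac{\sum_ju_je^{\alpha_hu_j}}{\sum_je^{\alpha_hu_j}} .
$$

The target is $f_1=c(u):=\sum_ju_j$. Define

$$
\theta(u)=(1+M,\ G(u)),\qquad e(u)=\int|g-c(u)|\,d\mu_{\theta(u)} .
$$

Suppose $\|g\circ z_1-f_1\|_{L^1}\le\varepsilon$, where $0<\varepsilon<1/1600$. Identify $u$ with $(u_2,\dots,u_n)$, and let $U_0=[-1/10,1/10]^{n-1}$. For $\lambda\in[1/3,2/3]$ and $u\in U_0$, we have $X\in\Omega$ and $dX=\lambda^{1-n}\,d\lambda\,du$. Hence $\int_{U_0}e\le3\varepsilon$.

Let $U=[1/40,1/20]\times[-1/20,1/20]^{n-2}$. For $u\in U$, put

$$
u'=(-u_2,\ u_3-u_2,\ \dots,\ u_n-u_2).
$$

This map preserves measure and sends $U$ into $U_0\setminus U$. The vector $(0,u')$ is a permutation of $(0,u)-u_2\mathbf 1$. Therefore

$$
G(u')=G(u)-Mu_2,\qquad c(u')=c(u)-nu_2 .
$$

Call $u\in U$ *good* if $e(u)+e(u')\le\sqrt\varepsilon$. By Markov's inequality, the other points have measure at most $3\sqrt\varepsilon$.

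Let $R=\max(|1+M|,|M|)>0$. For a good $u$, let $\rho=\max(|\theta(u)|,|\theta(u')|)$. Then

$$
\rho\ge\max(|1+M|,\ |M|u_2/2)\ge R/80 .
$$

Also $|c(u)-c(u')|\ge1/20>2\sqrt\varepsilon$. Lemma 4 then forces

$$
\eta\rho<|\theta(u)-\theta(u')|=|M|u_2\le R .
$$

So for every good $u$, one of $u$ and $u'$ belongs to

$$
S=\{v\in U_0:\ e(v)\le\sqrt\varepsilon,\ \ R/80\le|\theta(v)|\le R/\eta\}.
$$

The annulus in this definition can be covered by $q$ sets of diameter at most $\eta R/80$, where $q$ is an absolute constant. By Lemma 4, two points of $S$ whose parameters lie in the same set have values of $c$ within $4\sqrt\varepsilon$ of each other. Thus $c(S)$ lies in $q$ intervals of length $4\sqrt\varepsilon$, and $|S|\le4q\sqrt\varepsilon$.

We conclude that $|U|\le(3+4q)\sqrt\varepsilon$. This bounds $\varepsilon$ below by a positive constant depending only on $n$. ∎

### B.6 Proofs of the corollaries

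**Corollary 1.** For query and key matrices $(Q,K)$, let $A^{(k)}_{Q,K}(X)=\sum_j\pi_{1j}x_j^{(k)}$. Split the heads into $2d$ infinite groups, indexed by $k\le d$ and $l\in\{1,2\}$. Heads in group $(k,l)$ add multiples of $A^{(k)}_{Q_h,K_h}$ to coordinate $l$ of $z_1$. Almost surely, the parameters of each group are dense in the support of their law.

Suppose a finite signed measure $\mu$ on $\Omega$ annihilates the functions of one group. The map $(Q,K)\mapsto\int A^{(k)}_{Q,K}\,d\mu$ is real analytic, because the integrand is jointly analytic and $\Omega$ is compact. It vanishes on an open set, and hence everywhere. By the Hahn–Banach theorem, the closed span of the group in $C(\Omega)$ contains every $A^{(k)}_{Q,K}$.

Each $B_{a,u}$ is a linear combination of such functions. Appendix B.4 writes only to the first two coordinates, so its construction remains available. ∎

**Corollary 2.** The translated copy of $\Omega$ and its images under token permutations are pairwise disjoint compact sets. Extend the target equivariantly to their union. Extend it further to a cube $[-B,B]^{d\times n}$ by the Tietze theorem, and average over permutations to restore equivariance. Appendices B.1 and B.4 do not use the size of the cube, so they apply to this extension. ∎

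## Appendix C: Limitations

Our results are qualitative. They do not bound the number of heads or the size of the output weights needed for a given accuracy, and they do not address training. For the pooled model with an unbounded number of heads, the single case $d=m=1$ remains undecided. The classification of the sequence model, which is the setting of the original question, has no such exception.
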